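\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\OMP}{\mathrm{OMP}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
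\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\title{Arbitrary Dynamics in Error Constrained Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In error constrained dictionary learning one seeks a dictionary that gives cheap codes while reconstructing every sample to within a fixed tolerance. The conventional method alternates between encoding under the error constraint and refitting the dictionary by least squares. We ask how much the objective of the problem restricts the motion of this iteration. On a torus of orthonormal dictionaries, we show that the vector field driving the iteration is subject to a zero-mean condition and to nothing else, and that the objective can be prescribed independently of the field. The torus can be made attracting, and the conclusions hold to any accuracy on open sets of finite data sets. The iteration in dimension \(2m\) can therefore follow any flow in dimension \(m\). It can be chaotic, and it can climb from a globally optimal dictionary to the worst one on the torus. The characterization also holds for the method of optimal directions with orthogonal matching pursuit. If the least squares step is weighted by a nonnegative power of the Lagrange multipliers, it holds for every power except the first, which gives a gradient field.
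\end{abstract}

\maketitle

\section{Introduction}

Many signals are best handled through their coefficients in a dictionary that has been fitted to examples \cite{OF97,EA06}. When the noise level is known, it is natural to fix a tolerance \(\eps>0\) for each sample and to make the codes as cheap as this tolerance permits. For samples \(x_1,\dots,x_T\in\R^n\), the resulting problem is
\begin{equation}\label{eq:DLP}
\minimize_{D\in\cD,\ (f_t)_t}\ \frac1T\sum_{t=1}^T\norm{f_t}_1
\qquad\text{subject to}\quad \norm{x_t-Df_t}\le\eps\ \text{ for all }t .
\end{equation}
Here \(\cD\) is the set of \(n\times K\) matrices whose columns, the atoms, have length at most one. The conventional way to attack \eqref{eq:DLP} is to repeat the two steps
\begin{equation}\label{eq:conventional}
f_t\in\argmin_{\norm{x_t-Df}\le\eps}\norm{f}_1 ,
\qquad
D^+\in\argmin_{D'\in\cD}\ \sum_{t=1}^T\norm{x_t-D'f_t}^2 .
\end{equation}
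A greedy relative of \eqref{eq:conventional} is the method of optimal directions \cite{EAH99}, with orthogonal matching pursuit \cite{PRK93} stopped at error \(\eps\).

Sheriff and Chatterjee \cite[Section 1]{SC19} pointed out that \eqref{eq:conventional} ignores the Lagrange multipliers of the error constraints, so that nothing guarantees that it solves \eqref{eq:DLP}. They went on to design a different algorithm. Their observation suggests a question about the conventional one: \emph{how much does the objective of \eqref{eq:DLP} restrict the motion of the iteration \eqref{eq:conventional}?}

There is a reason to expect strong restrictions. In the least squares step, each sample pulls the dictionary in the direction of steepest descent of its own encoding cost; see \eqref{eq:individual} below. The missing multipliers affect only the relative strengths of these pulls. One might therefore hope that the iteration descends on some distorted version of the objective, or at least that it cannot steadily ascend.

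We show that both hopes fail. Take \(n=K=2m\), and consider the orthonormal dictionaries obtained by rotating \(m\) orthogonal planes through angles \(\theta_1,\dots,\theta_m\). The data determine a vector field \(V(\theta)\) that drives the iteration, and they determine the objective \(G(\theta)\). Each component \(V_j\) has mean zero in its own angle \(\theta_j\). Our main result is that this is the only restriction on the pair \((V,G)\), with \(G\) taken up to an additive constant. It places no condition on \(V\) locally, and it does not involve \(G\). All samples share one tolerance, and the dictionaries visited are nearly orthonormal, so neither infeasibility nor poor conditioning plays a part.

The convergence results that we know of concern other situations. If the constraint is replaced by a fixed penalty, both steps decrease a single function, and convergence to the stationary set is available even online \cite{MBPS10}. For data generated by sparse combinations of an unknown dictionary, local convergence is known for \(\ell_1\) encoding with shrinking tolerances \cite{AAJN16}, and for the method of optimal directions \cite{RS23}. The known negative results concern spurious fixed points \cite{PS18} and the hardness of global optimization \cite{Til15}. Both are compatible with descent on an energy landscape. We are not aware of an earlier description of the possible dynamics of a dictionary learning iteration.

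The closest results come from other fields. The theorem of Sonnenschein, Mantel and Debreu \cite{Son73,Man74,Deb74} says that the total excess demand of individually optimizing consumers obeys only the obvious identities, and it is the model for our statement. Smale \cite{Sma76} embedded arbitrary flows in competitive population equations. Andrade, Frongillo and Piliouras \cite{AFP21} did so approximately for replicator dynamics. From these two works we borrow the plan of placing the prescribed motion on an attracting invariant manifold. In our setting, only the distribution of the samples can be chosen. The work consists in showing that the scalar threshold shared by the coefficients of a sample produces enough interactions among the atoms.

Section \ref{sec:problem} defines the iterations and their driving field. Section \ref{sec:results} contains the results, and Section \ref{sec:proofs} contains the proofs.

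\section{The learning problem and its conventional iterations}\label{sec:problem}

Fix \(\eps>0\) and \(m\ge2\). Except in Remark \ref{rem:overcomplete}, we take \(n=K=2m\). The Euclidean norm is denoted by \(\norm{\cdot}\), and \(\cS\subset\cD\) is the manifold of dictionaries with unit atoms. Samples of norm at most \(\eps\) have the zero code and can be discarded. A \emph{data measure} is a nonzero finite positive measure with compact support in \(\{\norm{x}>\eps\}\). A finite data set is identified with its empirical measure.

\subsection{The encoding step}
Let \(D\) be invertible and \(\norm x>\eps\). A \emph{scheme} assigns to \((D,x)\) a code \(f\), a residual \(r=x-Df\), a cost \(c\), and a weight \(w\). We consider the following schemes.

\begin{itemize}[leftmargin=*]
\item \(\BP_s\), for \(s\ge0\). The code minimizes \(\norm f_1\) subject to \(\norm{x-Df}\le\eps\), and
\[
c=\norm f_1,\qquad \lambda=\norm{D^\top r}_\infty,\qquad w=\lambda^{-s}.
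\]
The constraint is active and strictly feasible, and the Euclidean ball is strictly convex. Hence \(f\) is unique and continuous in \((D,x)\), and \(\lambda>0\). The multiplier of the constraint \(\norm{x-Df}^2\le\eps^2\) is \(1/(2\lambda)\). Thus \(s=0\) ignores the multipliers, and \(s=1\) weights the samples by them.

\item \(\OMP\). Starting from \(f=0\), select an atom whose correlation with the residual has the largest modulus, with ties broken by index. Refit the selected coefficients by least squares, and stop as soon as \(\norm r\le\eps\). Here \(c\) is the number of selected atoms and \(w=1\).
\end{itemize}

\subsection{The dictionary update}
For a data measure \(\mu\), put
\[
A_\mu(D)=\int w\,ff^\top d\mu,\qquad
B_\mu(D)=\int w\,xf^\top d\mu,\qquad
C_\mu(D)=\int c\,d\mu .
\]
For \(\BP_s\) and an empirical measure, \(C_\mu\) is the objective of \eqref{eq:DLP} after minimization over the codes. It is defined on all of \(\cD\), with \(c=+\infty\) for infeasible samples.

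One step of the iteration is \(\Phi_\mu(D)=L(A_\mu(D),B_\mu(D))\). For \(\BP_s\),
\[
L(A,B)=\argmin_{D'\in\cD}\ \tr(D'AD'^\top)-2\tr(D'^\top B).
\]
That is, \(\Phi_\mu(D)\) minimizes \(\int w\norm{x-D'f}^2d\mu\), and \(\BP_0\) is exactly \eqref{eq:conventional}. For \(\OMP\), \(L(A,B)\) is \(BA^{-1}\) with its columns normalized, as in the method of optimal directions. We shall only use \(L\) where \(A\) is positive definite. Multiplying \(\mu\) by a constant does not change \(\Phi_\mu\). A \emph{run} is a sequence with \(D_{l+1}=\Phi_\mu(D_l)\).

\subsection{Block rotations and the driving field}
Split \(\R^{2m}\) into \(m\) coordinate planes. Let \(D(\theta)\) be the orthogonal matrix that rotates the \(j\)-th plane through \(\theta_j\), and let \(\cO\) be the torus of all such matrices. Adding \(\pi/2\) to an angle changes only the order and signs of the atoms. We therefore prescribe fields and objectives on
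\[
\T=\big(\R/\tfrac\pi2\Z\big)^m .
\]

At \(D=D(\theta)\), write \(\xi=D^\top x\) and \(\tilde r=D^\top r=\xi-f\). Their components in the \(j\)-th plane are \(\xi_j=(\xi_{j1},\xi_{j2})\) and \(\tilde r_j=(\tilde r_{j1},\tilde r_{j2})\), and likewise for \(f\). Both encoders are now explicit. For \(\BP_s\), the vector \(\tilde r\) is obtained by clipping each entry of \(\xi\) to \([-\lambda,\lambda]\), where
\begin{equation}\label{eq:threshold}
\sum_{j=1}^m\sum_{a=1}^2\min(\xi_{ja}^2,\lambda^2)=\eps^2,
\qquad \eps/\sqrt n\le\lambda\le\eps .
\end{equation}
For \(\OMP\), the vector \(\tilde r\) retains the entries of \(\xi\) of smallest modulus, as many as the error budget allows.

Define
\[
v_j=w\,(\xi_{j1}\tilde r_{j2}-\xi_{j2}\tilde r_{j1}),\qquad
V_{\mu,j}(\theta)=\int v_j\,d\mu,\qquad
M_{\mu,j}(\theta)=\int w\ip{\xi_j}{f_j}\,d\mu .
\]
We call \(V_\mu\) the \emph{driving field}; Lemma \ref{lem:exact} explains the name.

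For \(\BP_s\), duality gives \(c=\max\{\ip{y}{\xi}-\eps\norm y:\norm y_\infty\le1\}\), and the unique maximizer is \(\tilde r/\lambda\). Hence \(\nabla_\xi c=\tilde r/\lambda\). Since \(\partial_{\theta_j}\xi_j=(\xi_{j2},-\xi_{j1})\), every sample satisfies
\begin{equation}\label{eq:individual}
v=-\lambda^{1-s}\,\nabla_\theta\, c .
\end{equation}

For radii \(R\in[0,\infty)^m\) with \(\norm R>\eps\), let \(\xi(R,u)\) be the vector whose \(j\)-th block is \(R_j(\cos u_j,\sin u_j)\). A data measure is \emph{symmetric} if it is a finite sum of measures of the following kind: the image under \(u\mapsto\xi(R,u)\) of a nonnegative continuous density that is \(\pi/2\)-periodic in each angle. Densities are taken with respect to the uniform probability on \((\R/2\pi\Z)^m\).

\section{Main results and discussion}\label{sec:results}

For symmetric data, the torus \(\cO\) is invariant and the iteration on it can be written down.

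\begin{lemma}\label{lem:exact}
Let \(\mu\) be symmetric, with \(M_{\mu,j}(\theta)>0\) for all \(j\). Then \(\Phi_\mu(D(\theta))=D(\theta^+)\), where
\[
\theta_j^+=\theta_j+\arctan\frac{V_{\mu,j}(\theta)}{M_{\mu,j}(\theta)} .
\]
\end{lemma}

\begin{proof}
A quarter turn of one plane preserves \(\mu\). It also commutes with encoding almost everywhere, because ties between the moduli of nonzero entries have measure zero. Hence \(A_\mu\) and \(D(\theta)^\top B_\mu\) commute with all such turns. They are therefore block diagonal, with blocks
\[
a_jI_2
\qquad\text{and}\qquad
\frac12\begin{pmatrix}M_{\mu,j}&-V_{\mu,j}\\ V_{\mu,j}&M_{\mu,j}\end{pmatrix},
\qquad\text{where } a_j=\frac12\int w\norm{f_j}^2d\mu>0 .
\]
For \(\OMP\), the update thus normalizes the columns of \(B_\mu\), which gives the formula. For \(\BP_s\), the least squares problem separates over the atoms. Since \(\ip{\xi_j}{f_j}=\norm{f_j}^2+\lambda\norm{f_j}_1\), we have \(M_{\mu,j}>2a_j\). Each unconstrained solution has length greater than one, so the update again normalizes the columns of \(B_\mu\).
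\end{proof}

\begin{definition}
A continuous field \(V:\T\to\R^m\) is admissible if
\[
\int_0^{\pi/2}V_j(\theta)\,d\theta_j=0
\]
for every \(j\) and all values of the other angles.
\end{definition}

Equivalently, \(V_j=\partial U_j/\partial\theta_j\) for functions \(U_1,\dots,U_m\) on \(\T\) that need not be related to each other. Admissible fields thus describe gradient play in arbitrary games in which each of \(m\) players chooses an angle.

\begin{theorem}\label{thm:char}
Consider \(\OMP\), or \(\BP_s\) with \(s\ne1\). Let \(V:\T\to\R^m\) and \(G:\T\to\R\) be trigonometric polynomials. There is a data measure \(\mu\) such that
\[
V_\mu(\theta)=V(\theta),\qquad C_\mu(D(\theta))=G(\theta)+\mathrm{constant}
\qquad\text{for all }\theta
\]
if and only if \(V\) is admissible. In that case \(\mu\) can be chosen symmetric.

For \(\BP_1\), in contrast, \(V_\mu(\theta)=-\nabla_\theta C_\mu(D(\theta))\) for every data measure.
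\end{theorem}

The next theorem shows that the prescribed motion occurs for finite data without symmetry, and from an open set of initial dictionaries.

\begin{theorem}\label{thm:robust}
Consider \(\OMP\), or \(\BP_s\) with \(s\neq1\). Let \(V\) be admissible, let \(G:\T\to\R\) be continuous, and let \(\eta>0\). There exist
\begin{itemize}[leftmargin=*]
\item a compact annulus \(\cX\subset\{\norm x>\eps\}\) and a nonempty weakly open set \(\mathcal M\) of probability measures on \(\cX\),
\item an open neighborhood \(\cU\) of \(\cO\) in \(\cS\), and a smooth map \(\Theta:\cU\to(\R/2\pi\Z)^m\) with \(\Theta(D(\theta))=\theta\) and \(\norm{D-D(\Theta(D))}\le\eta\),
\item numbers \(\tau\in(0,\eta)\), \(a\in\R\), \(b>0\) and \(l_0\ge0\),
\end{itemize}
such that the following hold for every \(\mu\in\mathcal M\).
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Every run that starts in \(\cU\) stays in \(\cU\). Its angles \(\theta^{l}=\Theta(D_l)\), lifted to \(\R^m\), satisfy
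\[
\Big\lVert\frac{\theta^{l+1}-\theta^{l}}{\tau}-V(\theta^{l})\Big\rVert\le\eta
\qquad\text{for all }l\ge0 .
\]
\item The estimate
\[
\Big\lvert\frac{C_\mu(D)-a}{b}-G(\Theta(D))\Big\rvert\le\eta
\]
holds for all \(D\in\cO\), and for \(D=D_l\) with \(l\ge l_0\) along every such run.
\item For \(\BP_s\), every global minimizer \(D\) of \(C_\mu\) over \(\cD\) lies in \(\cU\), up to the order and signs of its atoms, and satisfies \(G(\Theta(D))\le\min G+\eta\).
\end{enumerate}
\end{theorem}

Empirical measures converge weakly. Hence \(T\) independent samples from any member of \(\mathcal M\) almost surely form a data set in \(\mathcal M\) for all large \(T\), and so do all sufficiently small perturbations of these samples within \(\cX\). We spell out three consequences for the conventional iteration.

\begin{corollary}\label{cor:main}
For the iteration \eqref{eq:conventional}, each of the following occurs on a nonempty open set of finite data sets.
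\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item {\rm Any flow.} Let a Lipschitz field \(F\) on \(Q=[-\pi/5,\pi/5]^m\), a horizon \(t_0\), and \(\eta>0\) be given. If \(\varphi\) solves \(\dot\varphi=F(\varphi)\) in \(Q\) on \([0,t_0]\), then every run in \(\cU\) with \(\theta^0=\varphi(0)\) satisfies \(\norm{\theta^l-\varphi(l\tau)}\le\eta\) for \(l\tau\le t_0\).

\item {\rm Ascent from the optimum.} Let \(\eta>0\) be given. The objective is not constant on \(\cO\), and every run started at a global solution of \eqref{eq:DLP} satisfies
\[
\liminf_{l\to\infty}C_\mu(D_l)\ \ge\ (1-\eta)\max_{\cO}C_\mu+\eta\min_{\cO}C_\mu .
\]

\item {\rm Chaos.} Let \(n=K=6\). There are a disc \(\Sigma\subset Q\) and disjoint compact sets \(H_0,H_1\subset\Sigma\) with the following property. For every binary sequence \((a_i)_{i\ge0}\), there is a run whose linearly interpolated angles make their \(i\)-th passage through \(\Sigma\) in \(H_{a_i}\), for all \(i\).
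\end{enumerate}
\end{corollary}

After rescaling, any bounded part of \(\R^m\) fits in \(Q\). For example, six atoms in \(\R^6\) can be made to integrate the Lorenz equations.

\begin{remark}
Shorter steps do not change the driving field. By the block formulas in Lemma \ref{lem:exact}, for symmetric \(\mu\) the projected gradient step \(D\mapsto\pi_{\cD}(D+\alpha\int w\,rf^\top d\mu)\) turns the \(j\)-th plane through \(\frac\alpha2V_{\mu,j}+O(\alpha^2)\). In online rules such as those of \cite[Section 3]{SC19}, the multiplier must therefore be kept as a sample dependent factor. It cannot be replaced by a predetermined step size.
\end{remark}

\begin{remark}\label{rem:overcomplete}
Overcomplete dictionaries behave in the same way. Let \(K\ge n\ge2m+2\), and let \(E\) be a spanning family of \(K-2m\) pairwise nonparallel unit vectors in \(\R^{n-2m}\). Then parts (i) and (ii) of Theorem \ref{thm:robust} hold with \(D(\theta)\oplus E\) in place of \(D(\theta)\), for any Borel choice among optimal codes. The argument follows the proof of that theorem.
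\end{remark}

\begin{remark}
These results are qualitative. We give no bound on the number of samples, and our construction makes \(\tau\) and \(b/a\) small. The data are designed for the purpose, so the results do not conflict with recovery guarantees under generative models. We do not treat the sequential atom updates of K-SVD or the additional regularization parameter \(\delta\) of \cite{SC19}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The attainable fields and objectives}

Let \(F_R(u)=(v_1,\dots,v_m,c)\), evaluated at \(\xi=\xi(R,u)\). This is a bounded function on \(\T\), defined up to a null set. For \(k\in\Z^m\), let \(\widehat F_R(k)\in\CC^{m+1}\) be the average of \(F_R(u)e^{-4\ii k\cdot u}\) over \([-\pi/4,\pi/4]^m\). We use hats in the same way for other functions.

Both encoders commute with changes of sign of the entries of \(\xi\), so \(v_j\) is odd in \(u_j\). Consequently
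\[
\widehat F_R(k)\in Z_k\coloneqq\{(z_1,\dots,z_m,z_0)\in\CC^{m+1}: z_j=0\text{ whenever }k_j=0\}.
\]
We shall show that these vectors span \(Z_k\) when \(k\neq0\). The following lemma detects nonzero Fourier coefficients without computing them. Call a function on a box \emph{degenerate} if it is a sum of bounded Borel functions, each of which omits one of the variables.

\begin{lemma}\label{lem:moment}
Let \(J\) be a nonempty finite set, and let \(k_i\), \(i\in J\), be nonzero integers. Let \(H:\R^J\to\CC\) be bounded, Borel, even in each variable, and independent of \(y_i\) in the region \(|y_i|>\eps\), for each \(i\). Suppose that \(H(y)-h(\norm y^2)\) is degenerate on some open box in \((0,\infty)^J\), where \(h\) is not almost everywhere equal to a polynomial on the corresponding interval. Then there are radii \(R_i>\sqrt2\,\eps\) such that
\begin{equation}\label{eq:coefficient}
\int_{[-\pi/4,\pi/4]^J}H\big((R_i\sin u_i)_{i\in J}\big)\,e^{-4\ii k\cdot u}\,du\ne0 .
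\end{equation}
\end{lemma}

\begin{proof}
Let \(S_i\) be the operator that sets \(y_i=2\eps\), and put \(H_*=\prod_{i\in J}(1-S_i)H\). This function is even in each variable and vanishes outside \([-\eps,\eps]^J\). The difference \(H-H_*\) is degenerate. It contributes nothing to \eqref{eq:coefficient}, because every \(k_i\) is nonzero.

Suppose that the integral vanishes for all the allowed radii. Evenness and the substitution \(y_i=R_i\sin u_i\) give
\begin{equation}\label{eq:kernel}
\int H_*(y)\prod_{i\in J}\phi_i(y_i/R_i)\,dy=0,
\end{equation}
where
\[
\phi_i(t)=\frac{\cos(4k_i\arcsin t)}{\sqrt{1-t^2}}
=\sum_{l\ge0}\frac{t^{2l}}{(2l)!}\prod_{q=1}^{l}\big((2q-1)^2-16k_i^2\big).
\]
The series follows from the equation \((1-t^2)Y''-tY'+16k_i^2Y=0\), satisfied by \(Y=\sin(4k_i\arcsin t)\), and from \(\phi_i=Y'/(4k_i)\). Every displayed coefficient is nonzero, because each factor in the product is odd.

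On the support of \(H_*\) we have \(|y_i|/R_i<1/\sqrt2\). We may thus expand \eqref{eq:kernel} as a convergent power series in the variables \(R_i^{-2}\). It follows that all moments of \(H_*\) with even exponents vanish. The other moments vanish by symmetry. By the Weierstrass approximation theorem, \(H_*=0\) almost everywhere.

Thus \(h(\norm y^2)\) agrees almost everywhere on the box with a degenerate function. Pass to the variables \(z_i=y_i^2\), and apply \(\prod_i\partial_{z_i}\) in the sense of distributions. We obtain \(h^{(|J|)}=0\). Hence \(h\) is a polynomial, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:span}
Consider \(\OMP\), or \(\BP_s\) with \(s\ne1\). For every \(k\ne0\), the vectors \(\widehat F_R(k)\) span \(Z_k\). For \(\OMP\), it suffices to use radii in \(\{0\}\cup(\sqrt2\,\eps,\infty)\).
\end{lemma}

\begin{proof}
Let \(J=\{i:k_i\ne0\}\) and \(p=|J|\). Unless stated otherwise, take \(R_i=0\) for \(i\notin J\) and \(R_i>\sqrt2\,\eps\) for \(i\in J\). For \(i\in J\) and \(|u_i|\le\pi/4\), the first entry of block \(i\) exceeds \(\eps\). Denote its second entry by \(y_i=R_i\sin u_i\). The span in question is finite dimensional, so it is closed under limits.

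\smallskip
\emph{The scheme \(\BP_s\) with \(p\ge2\).} Put \(g(u)=|\cos u|+|\sin u|\). Its Fourier coefficients are
\[
\widehat g(l)=\frac{4}{\pi(1-16l^2)}\ne0 .
\]
Fix \(j\in J\), and let \(R_j\to\infty\) with the other radii fixed. For \(u_j\ne0\), both entries of block \(j\) are eventually clipped. By \eqref{eq:threshold}, the threshold is then the solution \(\Lambda\) of
\[
(p+1)\Lambda^2+\sum_{i\in J\setminus\{j\}}\min(y_i^2,\Lambda^2)=\eps^2 .
\]
With \(e_j\) the \(j\)-th coordinate vector of \(\R^m\), we get
\begin{equation}\label{eq:loud}
R_j^{-1}F_R\longrightarrow\big(\Lambda^{1-s}g'(u_j)\,e_j,\ g(u_j)\big)
\end{equation}
boundedly and almost everywhere. Since \(p\ge2\), the \(k\)-th Fourier coefficient of the limit is
\[
4\ii k_j\,\widehat g(k_j)\ \widehat{\Lambda^{1-s}}\big((k_i)_{i\in J\setminus\{j\}}\big)\ (e_j,0).
\]
Near \(y=0\),
\[
\Lambda^{1-s}=\Big(\frac{\eps^2-\sum_{i\in J\setminus\{j\}}y_i^2}{p+1}\Big)^{(1-s)/2}.
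\]
The exponent is not a nonnegative integer, because \(s\ge0\) and \(s\ne1\). By Lemma \ref{lem:moment}, applied to \(J\setminus\{j\}\), the coefficient is nonzero for some choice of the other radii. Hence the span contains \((e_j,0)\) for every \(j\in J\).

It remains to find radii with \(\widehat c(k)\ne0\). We have
\[
c=\sum_{i\in J}R_i\,g(u_i)-H(y),\qquad H(y)=p\lambda+\sum_{i\in J}\min(|y_i|,\lambda),
\]
where \(p\lambda^2+\sum_{i\in J}\min(y_i^2,\lambda^2)=\eps^2\). The sum \(\sum_iR_ig(u_i)\) has zero coefficient at \(k\), since \(p\ge2\). Near zero,
\[
H(y)=\sqrt{p(\eps^2-\norm y^2)}+\sum_{i\in J}|y_i| ,
\]
so Lemma \ref{lem:moment} applies again.

\smallskip
\emph{The scheme \(\BP_s\) with \(J=\{j\}\).} Since \(m\ge2\), we may give one other block a radius \(\rho<\eps/\sqrt3\). As \(R_j\to\infty\), that block is not clipped, and \eqref{eq:loud} holds with the constant \(\Lambda=\sqrt{(\eps^2-\rho^2)/2}\). The span therefore contains
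\[
\big(4\ii k_j\Lambda^{1-s}e_j,\ 1\big).
\]
As \(s\ne1\), two values of \(\rho\) give a basis of \(Z_k\).

\smallskip
\emph{The scheme \(\OMP\).} Outside a null set, the indicator that \(y_i\) is left in the residual is
\[
\chi_i(y)=\mathbf 1\Big\{\sum_{l\in J:\ |y_l|\le|y_i|}y_l^2\le\eps^2\Big\}.
\]
It is nonincreasing in \(|y_i|\). Let \(q_i\le\eps^2\) be the supremum of the values of \(y_i^2\) for which \(\chi_i=1\). This is a function of the other variables. Put \(W_i=\frac12(q_i-y_i^2)_+\). Then, almost everywhere,
\[
v_i=R_i\cos u_i\;y_i\chi_i=-\partial_{u_i}W_i,\qquad c=2p-\sum_{i\in J}\chi_i .
\]
In particular, \(\widehat v_i(k)=-4\ii k_i\widehat W_i(k)\). A linear functional on \(Z_k\) therefore maps \(\widehat F_R(k)\) to the \(k\)-th coefficient of a function
\[
H=\sum_{i\in J}\alpha_iW_i+\alpha_0\sum_{i\in J}\chi_i .
\]
Here the numbers \(\alpha_i,\alpha_0\) do not depend on \(R\), and they all vanish only for the zero functional. The function \(H\) has the boundedness, evenness and independence properties required in Lemma \ref{lem:moment}.

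If the functional is nonzero, choose \(j\in J\) with \((\alpha_j,\alpha_0)\ne(0,0)\). Take a point of the sphere \(\norm y=\eps\) with distinct positive coordinates, of which \(y_j\) is the largest. Near this point, \(\chi_i=1\) and \(W_i=\frac12(q_i-y_i^2)\) for \(i\ne j\), and these terms are degenerate. The remaining terms of \(H\) equal \(h(\norm y^2)\), where
\[
h(t)=\tfrac12\alpha_j(\eps^2-t)_++\alpha_0\mathbf 1\{t\le\eps^2\}.
\]
This is not a polynomial near \(t=\eps^2\). By Lemma \ref{lem:moment}, the functional does not annihilate all the vectors \(\widehat F_R(k)\). Hence they span \(Z_k\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The assertion about \(\BP_1\) follows by integrating \eqref{eq:individual}.

At \(D(\theta)\), a sample \(x=\xi(R,\psi)\) has coordinates \(\xi(R,\psi-\theta)\). Since \(v_j\) is odd in \(\psi_j-\theta_j\), its integral over a full turn of \(\theta_j\) is zero. By Fubini's theorem, admissibility is necessary.

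For sufficiency, take \(k\ne0\) and \(\alpha\in\CC\), and give \(\psi\) the nonnegative density \(|\alpha|+\re(\alpha e^{-4\ii k\cdot\psi})\). The field and objective of the resulting measure form the vector
\[
|\alpha|\,\widehat F_R(0)+\re\big(\alpha\,\widehat F_R(k)\,e^{-4\ii k\cdot\theta}\big).
\]
The first term lies in \(Z_0\), so it only adds a constant to the objective. If \(V\) is admissible, then, apart from the mean of \(G\), the pair \((V,G)\) is a finite sum of terms \(\re(z\,e^{-4\ii k\cdot\theta})\) with \(k\ne0\) and \(z\in Z_k\). By Lemma \ref{lem:span}, each \(z\) is a finite combination of vectors \(\widehat F_R(k)\). Add the corresponding measures. If there are no such terms, use a constant density on any one of the tori.
\end{proof}

\subsection{Making the torus attracting}

We next construct data that pull nearby dictionaries towards \(\cO\) and cause no motion along it.

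\begin{lemma}\label{lem:background}
For each scheme there is a symmetric measure \(\mu_0\) with \(V_{\mu_0}=0\) and \(M_{\mu_0,j}=1\) for all \(j\). There are also smooth coordinates \((\Theta,z)\) on a neighborhood of \(\cO\) in \(\cS\), in which \(D(\theta)\) is \((\theta,0)\), such that the following hold on that neighborhood.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item The maps \(A_{\mu_0},B_{\mu_0},C_{\mu_0}\) are smooth, and \(L\) is smooth and \(\cS\)-valued near the values of \((A_{\mu_0},B_{\mu_0})\). For each \(D\), the code and the cost are continuous at \((D,x)\) for \(\mu_0\)-almost every \(x\).
\item \(\Theta\circ\Phi_{\mu_0}=\Theta\), and \(|z\circ\Phi_{\mu_0}|\le\varrho|z|\) for some \(\varrho<1\) and some norm \(|\cdot|\).
\item \(0\le C_{\mu_0}-c_0=O(|z|^2)\) for a constant \(c_0\).
\end{enumerate}
For \(\BP_s\), moreover, the minimizers of \(C_{\mu_0}\) over \(\cD\) are the elements of \(\cO\), up to the order and signs of the atoms.
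\end{lemma}

\begin{proof}
Let \(\mu_0\) be the sum of the uniform probability measures on the circles of radius \(R\) in the \(m\) coordinate planes. For \(\OMP\), take \(\eps<R<\sqrt2\,\eps\). For \(\BP_s\), the radius will be large. Then \(V_{\mu_0}=0\), and \(M_{\mu_0,j}\) is a positive constant independent of \(j\). At the end we rescale \(\mu_0\) to make this constant one. Write \(\Phi_0=\Phi_{\mu_0}\).

\smallskip
\emph{Step 1: smoothness.} Fix \(R\), and let \(D\) be close to \(\cO\). A sample on the \(j\)-th circle uses only the two atoms of block \(j\), since its residual has nearly zero correlation with the others.

For \(\OMP\), one atom suffices, because \(R/\sqrt2<\eps\). The circle splits into four arcs according to which atom is selected. Their endpoints are simple solutions of the equation that equates the moduli of the two correlations.

For \(\BP_s\), the circle splits into eight arcs according to the support \(S\) and the sign vector \(\sigma\) of the code. On each arc, with \(P=D_S^\top D_S\),
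\[
f_S=P^{-1}(D_S^\top x-\lambda\sigma),\qquad
\lambda^2=\frac{\eps^2-\dist(x,\range D_S)^2}{\sigma^\top P^{-1}\sigma}>0 .
\]
The one-atom formula is valid until the modulus of the correlation of the other atom with the residual reaches \(\lambda\). On \(\cO\) this condition reads \(|y|=\sqrt{\eps^2-y^2}\), with \(y=R\sin u\), and its roots are simple.

In both cases the endpoints depend smoothly on \(D\), and the integrands are smooth on each arc. So \(A_{\mu_0},B_{\mu_0},C_{\mu_0}\) are smooth.

On \(\cO\) we have \(A_{\mu_0}=a_0I\) and \(B_{\mu_0}=b_0D\) with \(a_0,b_0>0\). This gives smoothness of \(L\) for \(\OMP\). For \(\BP_s\) we have \(b_0>a_0\), so all the length constraints have positive multipliers. The implicit function theorem, applied to the optimality conditions, shows that \(L\) is smooth and \(\cS\)-valued nearby. This proves (a).

For either scheme, \(A_{\mu_0}(D)\) and \(B_{\mu_0}(D)\) are block diagonal for all \(D\) near \(\cO\). Thus \(\Phi_0\) maps a neighborhood of \(\cO\) into the manifold \(\cB\) of block diagonal dictionaries with unit atoms.

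\smallskip
\emph{Step 2: the motion on \(\cB\).} Write the directions of the atoms of block \(j\) as \(\theta_j+\pi/4\mp\beta_j\), so that \(\cO\) is given by \(\beta_j=\pi/4\). The blocks evolve separately. Reflection in the bisector of the two atoms exchanges them and preserves the data. Hence \(\Phi_0\) preserves \(\theta_j\) and acts by \(\beta_j\mapsto\Psi(\beta_j)\), where \(\Psi\) is smooth and fixes \(\pi/4\). We claim that
\begin{equation}\label{eq:contraction}
0<\Psi'(\pi/4)<1 .
\end{equation}
We work in one plane and take the bisector as its first axis.

For \(\OMP\), the atom at angle \(\beta\) is selected on the arc \([0,\pi/2]\) and on the opposite arc. Its update is one step of the power method for the second moment matrix of these arcs. The leading eigenvector has angle \(\pi/4\), and the eigenvalues are proportional to \(\pi\pm2\). So \(\Psi'(\pi/4)=(\pi-2)/(\pi+2)\).

For \(\BP_s\), write \(\hat x=Df\), and put
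\[
N(\beta)=\int w\,r_1\hat x_1,\qquad Y(\beta)=\int w\,\hat x_1^2 ,
\]
where the integrals are averages over the circle. Changing \(\beta\) to \(\beta^+\) with the code fixed multiplies \(\hat x_1\) by \(\cos\beta^+/\cos\beta\), and multiplies \(\hat x_2\) by \(\sin\beta^+/\sin\beta\). Exchanging the axes replaces \(\beta\) by \(\pi/2-\beta\). The first order condition for \(\beta^+=\Psi(\beta)\) is therefore
\[
\Omega(\beta,\beta^+)=\Omega\big(\tfrac\pi2-\beta,\tfrac\pi2-\beta^+\big),
\]
where
\[
\Omega(\beta,\beta^+)=\frac{\sin\beta^+}{\cos\beta}
\Big(N(\beta)+\Big(1-\frac{\cos\beta^+}{\cos\beta}\Big)Y(\beta)\Big).
\]
Differentiating at \(\beta=\beta^+=\pi/4\) gives
\begin{equation}\label{eq:derivative}
\Psi'(\pi/4)=\frac{Y-N-N'}{Y+N}\Big|_{\beta=\pi/4}.
\end{equation}

To estimate this, note that the samples using both atoms have residual \((\pm\eps,0)\) or \((0,\pm\eps)\). In the first case \(\lambda=\eps\cos\beta\), and in the second \(\lambda=\eps\sin\beta\). The samples coded by a positive multiple of the atom at angle \(\beta\) have residual \(\eps(\cos\nu,\sin\nu)\), with \(0\le\nu\le\pi/2\). Their polar angle \(\psi\), threshold and cost are
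\[
\psi=\beta+\arcsin\Big(\frac\eps R\sin(\nu-\beta)\Big),\qquad
\lambda=\eps\cos(\nu-\beta),\qquad
c=R\cos(\psi-\beta)-\lambda .
\]
The other one-atom arcs are reflections of this one. Let \(\bar c(\beta)\) be the average cost on the circle. Parametrizing the one-atom arcs by \(\nu\) shows that \(N/R\), \(Y/R^2\) and \(\bar c/R\) are smooth functions of \((\beta,1/R)\) near \((\pi/4,0)\). At \(1/R=0\), these arcs contribute nothing, and the values are
\[
\frac NR=\frac2\pi\,\eps^{1-s}\,\frac{\sin\beta}{\cos^s\beta},\qquad
\frac{Y}{R^2}>0,\qquad
\frac{\bar c}{R}=\frac{4}{\pi\sin2\beta}.
\]
For large \(R\), both \(N\) and \(N'\) are thus positive and of order \(R\), while \(Y\) is of order \(R^2\). Now \eqref{eq:derivative} gives \eqref{eq:contraction}.

We also see that, for large \(R\), the function \(\bar c\) is strictly convex on an interval about \(\pi/4\) that does not depend on \(R\). By symmetry, its unique minimum there is at \(\pi/4\).

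\smallskip
\emph{Step 3: the coordinates.} Let \(\Theta(D)\) be the vector of angles \(\theta_j\) of \(\Phi_0(D)\in\cB\). This map is smooth, and \(\Theta\circ\Phi_0=\Theta\) by Step 2. Since \(\mu_0\) is invariant under block rotations, \(\Phi_0\) commutes with them, and \(\Theta(D(\theta)D)=\theta+\Theta(D)\).

It follows that \(\{\Theta=0\}\) is a submanifold through \(I\) which is locally invariant under \(\Phi_0\). Choose a chart \(z\) on it with \(z(I)=0\), and extend \(z\) to be invariant under block rotations. In these coordinates, \(\Phi_0(\theta,z)=(\theta,\zeta(z))\).

The image of \(\zeta\) lies in the submanifold parametrized by \((\beta_j)_j\), where \(\zeta\) acts by \(\Psi\). Every eigenvalue of \(d\zeta(0)\) is therefore \(0\) or \(\Psi'(\pi/4)\). By \eqref{eq:contraction}, \(d\zeta(0)\) is a strict contraction in a suitable norm. This proves (b).

\smallskip
\emph{Step 4: the objective.} For \(\OMP\), every sample has cost one when \(D\) is near \(\cO\), and (c) follows. For \(\BP_s\), (c) will follow from smoothness and the assertion about global minimizers, which we now prove.

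Divide the samples by \(R\), so that the circles have radius one and the tolerance is \(\eps/R\). The encoding cost is jointly lower semicontinuous in the dictionary, the sample and the tolerance. Let \(D\) be a limit point of minimizers as \(R\to\infty\). By Fatou's lemma and comparison with \(I\), its total cost at tolerance zero is at most \(4m/\pi\). In particular, \(D\) is invertible.

Let \(d_i\) be the atoms of \(D\), let \(d_i^*\) be the rows of \(D^{-1}\), and let \(P_j\) project onto the \(j\)-th plane. Since \(\ip{d_i^*}{d_i}=1\), the total cost is
\[
\frac2\pi\sum_{i=1}^{2m}\sum_{j=1}^m\norm{P_jd_i^*}
\ \ge\ \frac2\pi\sum_{i=1}^{2m}\norm{d_i^*}\ \ge\ \frac{4m}\pi .
\]
Equality forces \(d_i^*=d_i\), with each atom lying in one coordinate plane. So \(D\in\cO\), up to order and signs. For large \(R\), all minimizers therefore lie, up to order and signs, in any prescribed neighborhood of \(\cO\).

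Choose that neighborhood independently of \(R\), and so small that the projections onto the \(j\)-th plane of the atoms outside block \(j\) lie in the convex hull of \(\pm P_jd_{2j-1}\) and \(\pm P_jd_{2j}\). Projection does not increase the error of a sample in that plane. Its cost under \(D\) is thus at least its cost under the two atoms \(P_jd_{2j-1},P_jd_{2j}\). If one of these has length less than one, normalizing it strictly reduces the cost of the samples that use it, and those samples have positive measure.

Hence every minimizer in the neighborhood belongs to \(\cB\). By the last observation of Step 2, it belongs to \(\cO\), provided the neighborhood was chosen small enough. Finally, all points of \(\cO\) have the same cost, by invariance of \(\mu_0\).
\end{proof}

\subsection{Finite data and nearby dictionaries}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Fej\'er means preserve admissibility and converge uniformly. After decreasing \(\eta\), we may therefore assume that \(V\) and \(G\) are trigonometric polynomials. Let \(\mu_1\) be the symmetric measure constructed for Theorem \ref{thm:char}, so that \(V_{\mu_1}=V\) and \(C_{\mu_1}(D(\theta))=G(\theta)+c_1\). For \(\OMP\), use only the radii specified in Lemma \ref{lem:span}. Let \(\mu_0,\Theta,z\) be as in Lemma \ref{lem:background}, and let the interior of \(\cX\) contain both supports.

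We shall take \(\cU=\{|z|<\kappa\}\), and measures close to \(\mu_0+\tau\mu_1\). The number \(\kappa\) is chosen first and \(\tau\) second. Implied constants depend on neither.

\smallskip
\emph{Step 1: perturbing the data.} Put
\[
\Gamma(D,x)=(wff^\top,\ wxf^\top,\ c),\qquad \Gamma_\mu=(A_\mu,B_\mu,C_\mu).
\]
The function \(\Gamma\) is bounded for \(D\) near \(\cO\) and \(x\in\cX\). Let \(\omega(D,x)\) be its oscillation, that is, the infimum of the diameters of the images of neighborhoods of \((D,x)\). This is a bounded upper semicontinuous function.

For \(\BP_s\), we have \(\omega=0\). For \(\OMP\) and \(D\in\cO\), we have \(\omega(D,x)=0\) for \(\mu_1\)-almost every \(x\). Indeed, almost surely the nonzero entries of \(\xi\) have distinct moduli, and no residual has norm exactly \(\eps\). All selection and stopping decisions are then strict. By dominated convergence, the reverse Fatou lemma and compactness of \(\cO\), the quantity
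\[
e(\kappa)=\kappa+\sup_{D\in\overline\cU}
\Big(\int\omega(D,x)\,d\mu_1+\big\lVert\Gamma_{\mu_1}(D)-\Gamma_{\mu_1}(D(\Theta(D)))\big\rVert\Big)
\]
tends to zero with \(\kappa\).

If \(D_i\to D\) and \(\nu_i\to\nu\) weakly on \(\cX\), then Skorokhod's representation and the reverse Fatou lemma give
\[
\limsup_i\,\norm{\Gamma_{\nu_i}(D_i)-\Gamma_\nu(D)}\le\int\omega(D,x)\,d\nu .
\]
Take \(\nu=\mu_0+\tau\mu_1\). By Lemma \ref{lem:background}(a), the measure \(\mu_0\) contributes nothing on the right. Compactness of \(\overline\cU\) now shows that every \(\mu\) in some weak neighborhood of \(\mu_0+\tau\mu_1\) satisfies
\begin{equation}\label{eq:moments}
\big\lVert\Gamma_\mu(D)-\Gamma_{\mu_0}(D)-\tau\,\Gamma_{\mu_1}(D(\Theta(D)))\big\rVert
\le\tau e(\kappa)\qquad\text{for all }D\in\overline\cU .
\end{equation}

\smallskip
\emph{Step 2: the motion.} Apply the smooth map \(L\) to \eqref{eq:moments}. Lemma \ref{lem:background}(b) gives
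\begin{equation}\label{eq:normal}
|z(\Phi_\mu(D))|\le\varrho\,|z(D)|+O(\tau).
\end{equation}
Next, put \(\theta=\Theta(D)\), and expand \(\Theta\circ L\) at \((A_{\mu_0}(D),B_{\mu_0}(D))\). The constant term is \(\theta\). Replacing \(D\) by \(D(\theta)\) changes the derivative by \(O(\kappa)\). At \(D(\theta)\), the derivative in the direction \((A_{\mu_1},B_{\mu_1})\) is supplied by Lemma \ref{lem:exact}. Its \(j\)-th component is
\[
\frac{d}{d\tau}\Big|_{\tau=0}\arctan\frac{\tau V_j(\theta)}{1+\tau M_{\mu_1,j}(\theta)}=V_j(\theta).
\]
Consequently,
\begin{equation}\label{eq:tangent}
\Theta(\Phi_\mu(D))=\theta+\tau V(\theta)+O\big(\tau e(\kappa)+\tau^2\big).
\end{equation}
Choose \(\kappa\) so small that \(\norm{D-D(\Theta(D))}\le\eta\) on \(\cU\), that \(e(\kappa)\le\eta/2\), and that the first error term in \eqref{eq:tangent} is at most \(\tau\eta/2\). For all sufficiently small \(\tau\), \eqref{eq:normal} gives \(\Phi_\mu(\cU)\subset\cU\), and \eqref{eq:tangent} gives (i).

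\smallskip
\emph{Step 3: the objective.} By \eqref{eq:moments},
\begin{equation}\label{eq:cost}
\big|C_\mu(D)-C_{\mu_0}(D)-\tau\big(G(\Theta(D))+c_1\big)\big|\le\tau\eta/2
\qquad\text{on }\cU .
\end{equation}
Iterating \eqref{eq:normal} gives \(|z(D_l)|\le\varrho^l\kappa+O(\tau)\). Choose \(l_0\) with \(\varrho^{l_0}\kappa\le\tau\). By Lemma \ref{lem:background}(c), we have \(C_{\mu_0}(D_l)=c_0+O(\tau^2)\) for \(l\ge l_0\), and \(C_{\mu_0}=c_0\) on \(\cO\). For small \(\tau\), this proves (ii) with \(a=c_0+\tau c_1\) and \(b=\tau\).

For (iii), suppose that \(\nu_i\to\mu_0\) weakly on \(\cX\), and that minimizers \(D_i\) of \(C_{\nu_i}\) converge to \(D\). Lower semicontinuity of the cost gives
\[
C_{\mu_0}(D)\le\liminf_i C_{\nu_i}(D_i)\le\lim_i C_{\nu_i}(I)=c_0 .
\]
So \(D\in\cO\), up to order and signs. For large \(i\), the matrix \(A_{\nu_i}(D_i)\) is positive definite, so every atom is used. Minimality then forces the atoms to have unit length.

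Hence, for all measures in some weak neighborhood of \(\mu_0\), every minimizer lies in \(\cU\) up to order and signs. For small \(\tau\), we may assume that our measures \(\mu\) belong to this neighborhood. Compare a minimizer with \(D(\theta)\), where \(\theta\) minimizes \(G\). By \eqref{eq:cost} and \(C_{\mu_0}\ge c_0\), we obtain the inequality in (iii).

Finally, keep only the measures \(\mu\) with the same mass as \(\mu_0+\tau\mu_1\), and divide them, as well as \(a\) and \(b\), by this mass. This gives the set \(\mathcal M\).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:overcomplete}]
Add to \(\mu_0\) a point mass at \(2\eps e\) for each \(e\in E\). Near \(D(\theta)\oplus E\), this sample is coded by the corresponding atom alone, because all other correlations have strictly smaller modulus. The samples on the circles do not use the new atoms. The unconstrained least squares solution for the new atom is a positive multiple of \(e\), and for \(\BP_s\) its length is close to \(2\). Thus one step of \(\Phi_{\mu_0}\) returns the new atoms exactly to \(E\).

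Parts (a) and (b) of Lemma \ref{lem:background} follow as before. So does (c), because each new sample attains its least possible cost on the torus. At points of the torus, the samples of \(\mu_1\) have the same unique codes as before. Any choice of optimal codes is bounded near the torus, and it is continuous wherever the code is unique. The proof of parts (i) and (ii) of Theorem \ref{thm:robust} uses nothing more.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Extend \(F\) to a Lipschitz field \(\widetilde F\) on \(\T\). Let \(\phi\) be a smooth function on \(\R/\frac\pi2\Z\) that has integral one and vanishes on \([-\pi/5,\pi/5]\). The field
\[
V_j(\theta)=\widetilde F_j(\theta)-\phi(\theta_j)\int_0^{\pi/2}\widetilde F_j\,d\theta_j
\]
is Lipschitz and admissible, and it equals \(F\) on \(Q\). Apply Theorem \ref{thm:robust} with accuracy \(\eta'\). Its part (i) is Euler's method for \(V\), with step \(\tau<\eta'\) and error at most \(\eta'\tau\) per step. By the discrete Gronwall inequality, the total error up to time \(t_0\) is \(O(\eta')\).

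(ii) Take \(V_j=-\sin4\theta_j\) and \(G=\sum_jG_0(\theta_j)\). Here \(G_0\) is continuous and \(\pi/2\)-periodic, with its only maximum at \(0\) and its only minimum at \(\pi/8\). Apply Theorem \ref{thm:robust} with a small accuracy \(\eta'\). The iteration commutes with changes of order and signs of the atoms.

By part (iii) of the theorem, the initial angles are close to \(\pi/8\), modulo \(\pi/2\). By part (i), each angle then decreases until it is \(O(\eta')\), and it remains \(O(\eta')\) afterwards. By part (ii), the value of \((C_\mu(D_l)-a)/b\) is eventually as close to \(\max G\) as we wish. The extreme values of \((C_\mu-a)/b\) on \(\cO\) are within \(\eta'\) of those of \(G\), and the claim follows.

(iii) Suspend Smale's horseshoe \cite{Sma67} in a solid torus inside \(Q\subset\R^3\). This gives a smooth field with unit angular speed and a cross section \(\Sigma\), whose return map \(h\) has the following properties in suitable planar coordinates \((p_1,p_2)\):
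\begin{itemize}[leftmargin=*]
\item There are disjoint rectangles \(H_a=I_a\times[-1,1]\subset[-1,1]^2\), for \(a=0,1\), whose trajectories stay in the interior of the solid torus for one turn.
\item The set \(h(H_a)\) lies in \(\{|p_2|<1\}\).
\item One vertical side of \(H_a\) is mapped into \(\{p_1<-1\}\), and the other into \(\{p_1>1\}\).
\end{itemize}

Realize this field as in (i). If the accuracy is high enough, an interpolated run that passes through \(p\in H_0\cup H_1\) makes one turn with positive angular speed and returns close to \(h(p)\). We may require it to return so close that the strict inequalities above persist. The return point depends continuously on the initial dictionary, because \(\Phi_\mu\) is continuous on \(\cU\) and the passages are transversal.

Consider a compact arc of initial dictionaries whose \(i\)-th passage points cross the square \([-1,1]^2\) from one vertical side to the other. For \(i=0\), such an arc exists in \(\cO\). It contains a subarc whose \(i\)-th passage points cross \(H_{a_i}\). By the intermediate value theorem, that subarc contains another whose \((i+1)\)-st passage points cross the square. These nested compact arcs have a common point, and the run from that point has the required itinerary.
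\end{proof}

\end{document}
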